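# Limits of Summarising CP-Net Profiles for Dominance

Claude

*Autonomous unpublished manuscript*

### Abstract

A profile of CP-nets can be aggregated into one PCP-net, which is then asked what fraction of the agents prefer one outcome to another. We study how far this idea can be taken when every answer must be within $\varepsilon$ of the truth, for $n$ binary features and a common acyclic dependency graph.

Our main lower bound concerns deterministic summaries that, like proportional aggregation, ignore the order of the agents and can be updated when an agent arrives. For every fixed $\varepsilon<1/2$, and even when the graph is a path, such a summary needs $\min\{M,2^n\}^{\Omega(1)}$ bits to serve up to $M$ agents. If $M\ge 2^n$, then for the first $2^{\Omega(n)}$ agents it saves at most a constant factor, in the worst case, over listing their CP-nets.

Without updates, a PCP-net with $s$ rows can be made accurate by $O(s/\varepsilon^2)$ correction terms, chosen anonymously and consistently. For every in-degree bound from $2$ to $n/2$, there is a graph on which this number is optimal for all sufficiently small $\varepsilon$ down to $2^{-\Omega(n)}$. With $O(n^3s/\varepsilon^2)$ corrections the method can also be continuous. All bounds are unconditional, and concern size rather than running time.

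## 1. Introduction

A group that makes many decisions needs a record of what its members prefer. When the options are combinations of features, each member can describe her preferences by a CP-net (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004). The list of these nets grows with the group, so it is attractive to replace it by one object of roughly the size of a single net.

**Motivation and Semantics.** Cornelio, Goldsmith, Grandi, Mattei, Rossi, and Venable (2021) propose probabilistic CP-nets (PCP-nets) for this purpose. Their Proportion method, PR, records the fraction of agents who hold each conditional preference statement. Their Least Square method, LS, fits probabilities on the same graph in another way. A dominance query on the resulting net is meant to estimate the fraction of agents who prefer $o$ to $o'$. For PR they report errors of at most $0.047$, on random profiles and random pairs with up to six features. They also suggest allowing correlations between statements in future work.

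We ask what it costs to turn this experimental accuracy into a guarantee for every profile and every pair. We also ask which properties of PR can be kept. PR is anonymous, homogeneous, consistent and continuous. It is also *incremental*: an agent can be added without consulting the earlier ones again.

**Summary of Results.** Features are binary, the agents share an acyclic graph with $n$ features and $s$ table rows, and all methods are deterministic.

- Choosing better probabilities does not help. For some profiles of separable nets, every separable PCP-net has error $1-o(1)$ (Theorem 1).
- No anonymous incremental method is both small and accurate, whatever it stores. On a directed path, any fixed error below $1/2$ for up to $M$ agents requires $\min\{M,2^n\}^{\Omega(1)}$ bits. For $M\ge2^n$, it requires $\Omega(mn)$ bits on $m\le 2^{\Omega(n)}$ agents, which is the order of the size of the profile itself (Theorem 2).
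- Without incrementality, the PR net together with $O(s/\varepsilon^2)$ weighted pairs of outcomes has error at most $\varepsilon$. The method is anonymous, homogeneous and consistent (Theorem 3). For every in-degree bound $2\le k\le n/2$, there is a graph on which this number of pairs is optimal whenever $2^{-cn}\le\varepsilon\le c$, where $c>0$ is a constant (Theorem 4).
- Continuity can be kept as well, with $O(n^3s/\varepsilon^2)$ pairs (Theorem 5). The key fact is that one random choice of weights makes an $\ell_1$-penalised fit sparse for all profiles simultaneously.

These are worst-case statements, and do not contradict the experiments mentioned above.

**Extensions and Related Work.** Bigot, Fargier, Mengin, and Zanuttini (2013) show that proportional aggregation is exact for pairs that differ in one feature. Ali, Yang, and Zilles (2023) study aggregation into a single CP-net with respect to such pairs. Short summaries that determine the winner of an election were introduced by Chevaleyre, Lang, Maudet, and Ravilly-Abadie (2009). We know of no earlier size bounds for approximating dominance in profiles of CP-nets with dependencies.

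For separable nets a dominance query is a conjunction, so the problem is essentially that of sketching itemset frequencies. Liberty, Mitzenmacher, Thaler, and Ullman (2016) show that sampling is optimal there, up to an iterated logarithm, when $1/\varepsilon$ is polynomial. Chierichetti et al. (2026) prove a tight quadratic bound at small constant error. Theorem 4 is a counterpart that gains a factor $2^k$ and holds for exponentially small error. Theorem 2 is of a different kind, since it gives exponential bounds where unrestricted summaries have polynomial size.

The closest predecessor of Theorem 2 is the connection between path-independent streaming algorithms and linear sketches (Ganguly, 2008; Li, Nguyen, & Woodruff, 2014). That connection relies on deletions. Our argument has no deletions available, and uses a bounded number of agents. It reduces the question to approximate rank, where we apply a theorem of Sherstov (2011).

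Our corrections are fitted by regularised maximum entropy (Dudík, Phillips, & Schapire, 2007). The entropy argument that limits their number in Theorem 3 is familiar from multiplicative weights (e.g., Hardt & Rothblum, 2010). Random penalty weights were used for another purpose by Meinshausen and Bühlmann (2010). Our use of exponential noise in Theorem 5 is inspired by the random shifts of Miller, Peng, and Xu (2013).

**Organization.** Section 2 fixes the definitions. Section 3 treats a single PCP-net, Section 4 incremental methods, and Section 5 corrected PCP-nets. Section 6 lists what remains open. Proofs are in Appendix A.

## 2. Background and Preliminaries

We write $\log$ for the logarithm to base two.

### 2.1 CP-nets and PCP-nets

Fix an acyclic graph $G$ on $n$ features with values in $\{0,1\}$. A *row* is a feature together with an assignment to its parents, and $s$ is the number of rows. A *CP-net* on $G$ states, for every row, which value of the feature is the *worse* one. There are $2^s$ CP-nets on $G$, since a table need not depend on all the parents. The nets are *separable* if $G$ has no edges.

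A *worsening flip* changes one feature to its worse value under the current values of its parents. We write $o>_Co'$ if a nonempty sequence of worsening flips in $C$ leads from $o$ to $o'$. A *query* is a pair $q=(o,o')$ of distinct outcomes, and $N<4^n$ is the number of queries. Set $a_q(C)=1$ if $o>_Co'$, and $a_q(C)=0$ otherwise. These numbers form the *dominance matrix* of $G$, with rows indexed by queries and columns by CP-nets. For a distribution $\mu$ on CP-nets, write
$$\mu(q)=\sum_C\mu(C)\,a_q(C).$$

A *PCP-net* on $G$ gives a probability for each row, and induces the distribution in which the rows are drawn independently. We identify the net with this distribution.

### 2.2 Aggregation Methods

A *profile* $P$ is a finite list of CP-nets on $G$, and $\mu_P$ is its empirical distribution. An *aggregation method* $\Phi$ deterministically assigns a summary to each profile. Summaries may be arbitrary objects.

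**Definition 1.** *The method $\Phi$ is $\varepsilon$-accurate if there is a function of $\Phi(P)$, $|P|$ and $q$ whose value is always within $\varepsilon$ of $\mu_P(q)$.*

**Definition 2.** *The method $\Phi$ is*

- anonymous *if $\Phi(P)$ does not depend on the order of $P$;*
- homogeneous *if replicating $P$ does not change $\Phi(P)$;*
- consistent *if the union of two profiles with the same summary has that summary too;*
- incremental *if the summary of $P$ followed by $C$ is determined by $\Phi(P)$, $|P|$ and $C$;*
- continuous *if $\Phi(P)$ is the value at $\mu_P$ of a continuous map from the distributions on CP-nets to a Euclidean space.*

Homogeneity and consistency are the usual voting axioms, applied to summaries in place of winners. The method PR maps $\mu$ to the PCP-net $\pi_\mu$ that has the same row marginals. It has all five properties.

By Hoeffding's inequality and a union bound, for every $\mu$ and $\gamma>0$ there is a profile $P$ with
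$$|P|=\left\lceil \frac{\ln(4N)}{2\gamma^2}\right\rceil\quad\text{and}\quad|\mu_P(q)-\mu(q)|\le\gamma\ \text{ for all }q. \tag{1}$$
So $O(ns/\varepsilon^2)$ bits suffice if accuracy is the only requirement.

### 2.3 Results Used

The *approximate rank* $\operatorname{rk}_\gamma(A)$ is the least rank of a real matrix whose entries are within $\gamma$ of those of $A$.

For a function $f$ on $\{0,1\}^t$, the *pattern matrix* of $f$ has entries $f(x|_V\oplus w)$. One index is $x\in\{0,1\}^{2t}$. The other is a pair $(V,w)$, where $V$ contains one element of each set $\{2j-1,2j\}$ and $w\in\{0,1\}^t$. The matrix has size $4^t\times4^t$.

Sherstov (2011, Theorem 1.4) proves that the pattern matrix $F$ of a $\pm1$-valued $f$ satisfies
$$\operatorname{rk}_\beta(F)\ge\Big(\frac{\alpha-\beta}{1+\beta}\Big)^2\,2^{\deg_\alpha f}\qquad(0\le\beta\le\alpha<1).$$
Here $\deg_\alpha f$ is the least degree of a polynomial within $\alpha$ of $f$ on $\{0,1\}^t$. For fixed $\alpha\in(0,1)$, this degree is $\Omega(t)$ for MAJ (at least $t/2$ ones) and $\Omega(\sqrt t)$ for AND (Paturi, 1992). Passing from $\pm1$ to $0/1$ entries halves the error and changes the rank by at most one. This gives the first of our two external facts.

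**Fact 1.** *For fixed $\gamma<1/2$ and large $t$, the $0/1$ pattern matrices of MAJ and AND have $\operatorname{rk}_\gamma$ at least $2^{\Omega(t)}$ and $2^{\Omega(\sqrt t)}$, respectively.*

**Fact 2** (Warren's bound; see Matoušek, 2002, Theorem 6.2.1). *Any $p$ real polynomials of degree at most $D\ge1$ in $v\ge2$ variables have at most $(50Dp)^v$ sign patterns in $\{-,0,+\}^p$.*

## 3. A Single PCP-net

PR can lose a comparison on which everybody agrees.

**Example 1.** Take features $X\to Y$ and two agents for whom the worse value of $X$ is $0$. The worse value of $Y$ is $X$ for the first agent and $1-X$ for the second. Both have $11>00$. In the PR net the two rows of $Y$ are independent fair coins, so this comparison has probability $3/4$. On $n/2$ disjoint copies, both agents prefer $1\cdots1$ to $0\cdots0$, while PR answers $(3/4)^{n/2}$.

Other choices of probabilities can fail just as badly.

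**Theorem 1.** *Let $r\ge3$ and $n=r^4$. There is a profile of $r$ separable CP-nets such that every separable PCP-net errs by more than $1-2/r$ on some query.*

The theorem applies to both PR and LS, since each uses the union of the agents' graphs.

## 4. Incremental Aggregation

A natural remedy is to record more than PR does, such as the joint frequencies of several statements. Such methods are still anonymous and incremental. We show that these two properties alone force a large summary.

### 4.1 Summaries and Approximate Rank

If two profiles have the same summary, then one can be exchanged for the other inside any larger profile without being noticed. Accuracy limits the total effect of many exchanges. The following lemma turns this observation into a bound on the number of summaries.

**Lemma 1.** *Let $0\le\varepsilon\le1/2$ and $0<\delta\le1$. Let $A$ be a submatrix of the dominance matrix with at most $Z$ rows and at most $Z$ columns, and suppose that $R=\operatorname{rk}_{\varepsilon+\delta}(A)\ge1$. Let $\Phi$ be anonymous, incremental and $\varepsilon$-accurate on profiles of at most $M$ agents. If $m\ge1$ and $25m^3Z^4/\delta^2\le M$, then $\Phi$ takes at least $\binom{m+R-1}{m}$ values on profiles of $m$ agents.*

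### 4.2 Lower Bound

Along a path, the number of times a feature can flip behaves like a counter. This recursion is due to Bigot et al. (2013). We use it to compute majorities.

**Lemma 2.** *Let $n\ge4t+2$. The dominance matrix of the directed path on $n$ features contains the pattern matrix of MAJ on $t$ bits. The dominance matrix of the edgeless graph on $n$ features contains that of AND.*

We can now state the main lower bound.

**Theorem 2.** *For every $\varepsilon\in[0,1/2)$ there is $c>0$ such that the following holds whenever $h=\min\{n,\log M\}$ is sufficiently large. Let $\Phi$ be anonymous, incremental and $\varepsilon$-accurate on profiles of at most $M$ CP-nets on $G$.*

1. *If $G$ is a directed path, then for every $m\le2^{ch}$, the method takes at least $2^{cmh}$ values on profiles of $m$ agents.*
2. *If $G$ has no edges, the same holds with $\sqrt h$ in place of $h$.*

A CP-net on a path takes $2n-1$ bits. So for $M\ge2^n$ and $m\le2^{cn}$, keeping a sorted list of the entire profile is optimal up to a constant factor.

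The theorem applies even to a method that only distinguishes frequencies of at most $1\%$ from frequencies of at least $99\%$. Indeed, answering $0.495$ or $0.505$ accordingly makes such a method $0.495$-accurate.

**Corollary 1.** *Fix $D$ properties of CP-nets on the path, and suppose that a method sees only the number of agents and how many of them have each property. If it is $\varepsilon$-accurate for up to $M$ agents, with $\varepsilon$ and $h$ as in Theorem 2, then $D\ge2^{\Omega(h)}$.*

For instance, suppose that correlations between rows are modelled by a Bayesian network, whose structure and tables are computed from the joint frequencies of at most $g$ rows. This uses at most $(4n)^g$ counts. Accuracy for $2^n$ agents therefore requires $g=\Omega(n/\log n)$.

Neither property can be dropped from Theorem 2. Without incrementality we can use (1). Without anonymity we can use the standard merge-and-reduce scheme (see Bagchi, Chaudhary, Eppstein, & Goodrich, 2007). It keeps at most one block of $2^j$ agents for each $j$. When two blocks merge into one of size $2^j$, it applies (1) to their stored samples with $\gamma=\varepsilon/(2j^2)$. The errors sum to less than $\varepsilon$, and the size is $O(ns\log^5M/\varepsilon^2)$ bits.

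## 5. Corrected PCP-nets

We now give up incrementality and keep the other properties of PR.

**Definition 3.** *A* corrected PCP-net *is a PCP-net $\pi$ together with a vector $\theta\in\mathbb R^N$ indexed by queries. Its* corrections *are the nonzero entries of $\theta$. It answers the query $q$ by $\nu_\theta(q)$, where*
$$\nu_\theta(C)\ \propto\ \pi(C)\exp\Big(\sum_q\theta_qa_q(C)\Big).$$

A correction names a pair of outcomes, and reweights the induced CP-nets that entail this comparison. Our methods always take $\pi=\pi_\mu$, so every voting rule defined from the PR net remains available. They choose $\theta$ by minimising
$$J_\mu(\theta)=F_\mu(\theta)+\sum_qw_q|\theta_q|,\qquad F_\mu(\theta)=\ln\sum_C\pi_\mu(C)e^{\theta\cdot a(C)}-\sum_q\theta_q\,\mu(q),$$
where the weights $w_q\ge\varepsilon/2$ do not depend on $\mu$. Throughout this section, $0<\varepsilon<1/2$.

**Lemma 3.** *The following hold.*

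1. *The derivative of $F_\mu$ in $\theta_q$ is $\nu_\theta(q)-\mu(q)$. Its second derivative in a direction $z$ is the variance of $z\cdot a(C)$ under $\nu_\theta$.*
2. *$J_\mu(0)=0$, and $J_\mu(\theta)\le0$ implies $\|\theta\|_1\le2s/\varepsilon$.*
3. *If $\pi_\mu=\pi_{\mu'}$ and $\mu''=\lambda\mu+(1-\lambda)\mu'$ with $0\le\lambda\le1$, then $\pi_{\mu''}=\pi_\mu$ and $J_{\mu''}=\lambda J_\mu+(1-\lambda)J_{\mu'}$.*
4. *If $|\pi_\mu(q)-\mu(q)|<\varepsilon/2$ for all $q$, then $0$ is the only minimiser of $J_\mu$.*

By the last item, neither of our methods makes any correction when PR already has error below $\varepsilon/2$.

### 5.1 Upper Bound

For the first method, set every $w_q=\varepsilon/2$. Minimise $J_\mu$ over the vectors whose entries are integer multiples of $4\varepsilon$, breaking ties lexicographically.

**Theorem 3.** *On every acyclic graph, this method is $\varepsilon$-accurate, anonymous, homogeneous and consistent. It uses at most $s/(2\varepsilon^2)$ corrections.*

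### 5.2 Lower Bound

To show that this number is optimal, we store binary words in the tables and read their parities by dominance queries. Inner products of words are taken modulo two.

**Lemma 4.** *Let $n\ge50$, $2\le k\le n/2$ and $d=\lfloor n/25\rfloor$. There is an acyclic graph on $n$ features, of in-degree at most $k$, with a CP-net $C_x$ for each map $x:\{0,1\}^{k-1}\to\mathbb F_2^d$ and a query $q(u,y)$ for each $u\in\{0,1\}^{k-1}$ and $y\in\mathbb F_2^d$, such that*
$$a_{q(u,y)}(C_x)=1\iff\langle x(u),y\rangle=0.$$

**Lemma 5.** *Let $d$ be sufficiently large and $2^{-d/15}\le\gamma\le1/10$. There is a family of $2^{\Omega(d^2/\gamma^2)}$ lists of words in $\mathbb F_2^d$, all of the same length, with the following property. For any two lists there is a $y$ such that their fractions of words orthogonal to $y$ differ by more than $2\gamma$.*

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $2\le k\le n/2$, some acyclic graph on $n$ features, with in-degree at most $k$ and $s=\Theta(n2^k)$ rows, has the following properties whenever $2^{-cn}\le\varepsilon\le c$.*

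1. *Every $\varepsilon$-accurate method needs $\Omega(ns/\varepsilon^2)$ bits on some profile.*
2. *For some profile, every corrected PCP-net on this graph with error at most $\varepsilon$ has $\Omega(s/\varepsilon^2)$ corrections, whatever real probabilities and weights it uses.*

The first bound matches (1), and the second matches Theorem 3.

### 5.3 Continuity

The method of Theorem 3 can jump when the profile changes slightly. To avoid this we minimise over all of $\mathbb R^N$. The bound on $\|\theta\|_1$ then no longer limits the number of corrections, because their weights may be tiny.

However, a query $q$ receives a correction only if its remaining error is exactly $w_q$. We choose the weights so that this never happens for many queries at once.

**Lemma 6.** *There are weights $w_q\in[\varepsilon/2,\varepsilon]$, linearly independent over $\mathbb Q$, and a number $K=O(n^3s/\varepsilon^2)$ with the following property. Whenever two distributions $\mu,\nu$ on CP-nets on $G$ satisfy $|\mu(q)-\nu(q)|\le w_q$ for all $q$, equality holds for fewer than $K$ queries.*

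**Theorem 5.** *On every acyclic graph, with the weights of Lemma 6, the function $J_\mu$ has a unique minimiser $\theta_\mu$ in $\mathbb R^N$ for every $\mu$. The method $\mu\mapsto(\pi_\mu,\theta_\mu)$ is $\varepsilon$-accurate, anonymous, homogeneous, consistent and continuous. It uses $O(n^3s/\varepsilon^2)$ corrections.*

A vector with at most $K$ nonzero entries is determined by its product with a Vandermonde matrix of $2K$ rows. So the summary can also be written as a continuous, consistent map into $\mathbb R^{s+2K}$.

| Method | Accurate | Anonymous | Incremental | Consistent | Continuous | Size |
|---|---|---|---|---|---|---|
| PR | no | ✓ | ✓ | ✓ | ✓ | $O(n)$ probabilities |
| Any (Theorem 2) | ✓ | ✓ | ✓ | | | at least $2^{\Omega(n)}$ bits |
| Merge-and-reduce | ✓ | no | ✓ | | | $O(n^7)$ bits |
| Theorem 3 | ✓ | ✓ | no | ✓ | | PR and $O(n)$ corrections |
| Theorem 5 | ✓ | ✓ | | ✓ | ✓ | PR and $O(n^4)$ corrections |

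Table 1: Summaries for up to $2^n$ agents on a long path, at fixed error $0<\varepsilon<1/2$. An empty cell is neither assumed nor claimed.

## 6. Conclusions and Future Work

A guarantee on all dominance queries is incompatible with a small deterministic summary that is both anonymous and incremental, even on paths. Once incrementality is dropped, polynomially many corrections to the PR net provide the guarantee and preserve the other four properties in Definition 2.

Three questions remain. First, we do not know whether continuity has a price: Theorems 4 and 5 differ by a factor $n^3$. Second, on graphs of large in-degree, anonymous incremental methods may need $\Omega(ms)$ bits, whereas our method gives only $\Omega(mn)$. Third, we make no claim that corrections can be found or evaluated efficiently, and it would be useful to identify graphs on which they can.

## Appendix A. Proofs

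**Proof of Theorem 1.** Divide the features into $r$ blocks of size $r^3$. Agent $i$ prefers $0$ on block $i$ and prefers $1$ elsewhere. For a nonempty set $S$ of features, let $q_S$ compare the all-ones outcome with the outcome that is zero exactly on $S$. The true answer is the fraction of blocks disjoint from $S$. A separable PCP-net answers $\prod_{j\in S}p_j$, where $p_j$ is its probability of preferring $1$ on feature $j$.

Suppose that all errors are at most $1-2/r$. For a block the true answer is $1-1/r$, so the product over each block is at least $1/r$. Hence $\prod_jp_j\ge r^{-r}$.

Now divide the features into $r^3$ sets, each containing one feature from every block. One of these sets has product at least
$$r^{-1/r^2}\ge1-\frac{\ln r}{r^2}>1-\frac2r.$$
Its true answer is $0$, a contradiction. □

**Proof of Lemma 1.** Consider only profiles made of the nets that index the columns of $A$. By anonymity we may regard them as nonnegative integer vectors. Write $P\sim P'$ if the two profiles have the same size and the same summary. Incrementality gives
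$$P\sim P'\ \Longrightarrow\ P+P''\sim P'+P''\qquad\text{whenever }|P|+|P''|\le M. \tag{2}$$

Call $P-P'$ a *collision* if $P\sim P'$ and $|P|=m$. Let $\mathcal K$ be the convex hull of the collisions. It is a polytope symmetric about $0$, and it lies in the hyperplane where the coordinates sum to zero. Set $L=\lceil4mZ^2/\delta\rceil$. Then $L\le5mZ^2/\delta$, so $L^2m\le M$.

*Step 1: for every row $a$ of $A$ and every $w\in\mathcal K$,*
$$a\cdot w\le\varepsilon\|w\|_1+\delta/Z. \tag{3}$$

By Carathéodory's theorem, $w=\sum_i\lambda_i(P_i-P_i')$ is a convex combination of at most $Z$ collisions. Define
$$P=\sum_i\lfloor L\lambda_i\rfloor P_i,\qquad P'=\sum_i\lfloor L\lambda_i\rfloor P_i',\qquad u=P-P'.$$
Then $|P|\le Lm$ and $\|u-Lw\|_1\le2mZ$. Repeated use of (2) gives $P\sim P'$.

Write $P=u^++H$ and $P'=u^-+H$, where $u^+$ and $u^-$ are the positive and negative parts of $u$, and $H\ge0$. Both $u^+$ and $u^-$ have size $\|u\|_1/2$. We cannot cancel $H$, but we can reuse it. By (2), one copy of $u^+$ may be exchanged for $u^-$ whenever $H$ is also present. After $L$ exchanges,
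$$Lu^++H\ \sim\ Lu^-+H.$$
All profiles in this chain have size $L\|u\|_1/2+|H|\le L|P|\le M$.

The two ends of the chain receive the same answer to the query $a$, so their true frequencies differ by at most $2\varepsilon$. Therefore
$$L\,a\cdot u\le2\varepsilon\big(L\|u\|_1/2+|H|\big)\le\varepsilon L\|u\|_1+Lm.$$
Dividing by $L$ and using $\|u-Lw\|_1\le2mZ$ twice, we obtain
$$L\,a\cdot w\le\varepsilon\|u\|_1+m+2mZ\le\varepsilon L\|w\|_1+4mZ.$$
Since $4mZ/L\le\delta/Z$, this proves (3).

*Step 2: a matrix close to $A$ nearly annihilates every collision.*

Inequality (3) says that
$$\max_{w\in\mathcal K}\ \min_{\|e\|_\infty\le\varepsilon}(a-e)\cdot w\le\delta/Z.$$
By the minimax theorem, one vector $e$ works for all $w\in\mathcal K$. By symmetry, $|(a-e)\cdot w|\le\delta/Z$ on $\mathcal K$. Replace each row $a$ by the corresponding $a-e$. The resulting matrix $B$ is entrywise within $\varepsilon$ of $A$, and
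$$\|Bv\|_2\le\delta/\sqrt Z\qquad\text{for every collision }v. \tag{4}$$

*Step 3: some $R$ columns support no nonzero collision.*

The $R$-th largest singular value $\sigma_R$ of $B$ exceeds $\delta$. Otherwise, truncating the singular value decomposition would give a matrix of rank less than $R$ that is entrywise within $\varepsilon+\delta$ of $A$.

Let the rows of $Y$ be the first $R$ orthonormal right singular vectors of $B$. Choose a set $S$ of $R$ columns that maximises $|\det Y_S|$. By Cramer's rule, all entries of $Y_S^{-1}Y$ lie in $[-1,1]$, and its columns in $S$ form the identity matrix. Its rows belong to the row space of $Y$ and have length at most $\sqrt Z$.

Let $v$ be a nonzero integer vector supported on $S$. Its inner product with one of these rows has absolute value at least $1$. So its projection on the row space of $Y$ has length $\|Yv\|_2\ge1/\sqrt Z$. Thus
$$\|Bv\|_2\ge\sigma_R\|Yv\|_2>\delta/\sqrt Z,$$
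and by (4), $v$ is not a collision. Hence the $\binom{m+R-1}{m}$ profiles of size $m$ supported on $S$ have distinct summaries. □

**Proof of Lemma 2.** Consider the path $X_0\to\cdots\to X_{n-1}$. Given $x\in\{0,1\}^{2t}$, put $(b_{t+1},\dots,b_{3t})=x$, and $b_i=0$ for all other $i$. In the net associated with $x$, the worse value of $X_0$ is $0$, and the worse value of $X_i$ is $X_{i-1}\oplus b_i$.

Take a query with $o_0=1$ and $o'_0=0$. Set $p_i=o_i\oplus o'_i$ and, for $i\ge1$, $y_i=o_i\oplus o_{i-1}$. Call $i\ge1$ *active* if $p_i\ne p_{i-1}$. Any choice of active positions and bits $y_i$ determines such a query. Define $\varphi_0=1$ and
$$\varphi_i=\begin{cases}\varphi_{i-1}&\text{if $i$ is not active,}\\ \varphi_{i-1}+1&\text{if $i$ is active and }y_i\oplus b_i=1,\\ \varphi_{i-1}-1&\text{if $i$ is active and }y_i\oplus b_i=0.\end{cases}$$
Note that $\varphi_i\equiv p_i\pmod2$.

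We claim that a worsening sequence between the restrictions of $o$ and $o'$ to $X_0,\dots,X_i$ exists exactly when $\varphi_0,\dots,\varphi_i\ge0$. We also claim that $\varphi_i$ is then the largest number of flips of $X_i$ in such a sequence. Both claims hold for $i=0$.

For the inductive step, observe that sequences on $X_0,\dots,X_i$ arise by inserting flips of $X_i$ into sequences on $X_0,\dots,X_{i-1}$. If $X_{i-1}$ flips $j$ times, the worse value of $X_i$ alternates over $j+1$ intervals. In the first interval it differs from $o_i$ exactly when $y_i\oplus b_i=1$. So $X_i$ can flip any number of times from $0$ to $j+(y_i\oplus b_i)$, and no more. The number of flips must have parity $p_i$. The largest integer of this parity not exceeding $\varphi_{i-1}+(y_i\oplus b_i)$ is $\varphi_i$, which proves the claims.

Given $(V,w)$ with $V=\{v_1<\dots<v_t\}$, make exactly the following positions active:

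- positions $1,\dots,t$, with $y_i=1$;
- each position $t+v_j$, with $y_{t+v_j}=w_j$;
- positions $3t+1,\dots,4t+1$, with $y_i=0$.

Set the remaining $y_i$ to $0$, and let $\omega$ be the number of ones in $x|_V\oplus w$. The counter rises to $t+1$ in the first group. It stays positive in the second group and leaves it at $2\omega+1$. It then falls to $2\omega-t$. So dominance holds exactly when $\omega\ge t/2$.

For the edgeless graph, let $x_i$ be the worse value of the $i$-th feature for $i\le2t$, and fix the other tables. Let $o$ and $o'$ differ exactly on $V$, with $o|_V=w$. Dominance holds exactly when $x|_V\oplus w$ is all ones. □

**Proof of Theorem 2.** Put $\delta=(1/2-\varepsilon)/2$ and $t=\lfloor h/12\rfloor$. For large $h$ we have $n\ge4t+2$ and $t\ge h/13$. Let $\tau=t$ for the path, and $\tau=\sqrt t$ for the edgeless graph.

Take the submatrix $A$ from Lemma 2, with $Z=4^t$. Since $\varepsilon+\delta<1/2$, Fact 1 gives a constant $\beta\in(0,1]$, depending only on $\varepsilon$, such that $R=\operatorname{rk}_{\varepsilon+\delta}(A)\ge2^{2\beta\tau}$ for large $t$.

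If $m\le2^{\beta\tau}$ and $t$ is large, then
$$25m^3Z^4/\delta^2\le25\cdot2^{11t}/\delta^2\le2^{12t}\le M.$$
By Lemma 1, the number of summaries is at least
$$\binom{m+R-1}{m}\ge(R/m)^m\ge2^{\beta\tau m}.$$
Both statements follow with $c=\beta/13$. □

**Proof of Corollary 1.** The vector of counts is itself an anonymous, incremental and $\varepsilon$-accurate summary. It takes at most $(m+1)^D$ values on $m$ agents. With $m=\lfloor2^{ch}\rfloor$, Theorem 2 gives $D\ge cmh/(ch+1)=2^{\Omega(h)}$. □

**Proof of Lemma 3.** Item 1 follows by differentiation.

For item 2, note that the support of $\mu$ is contained in that of $\pi_\mu$. Restricting the sum in $F_\mu$ to the support of $\mu$ and applying Jensen's inequality gives
$$F_\mu(\theta)\ge-\sum_C\mu(C)\ln\frac{\mu(C)}{\pi_\mu(C)}.$$
The sum on the right equals the sum of the entropies of the $s$ row marginals, minus the entropy of $\mu$. It is therefore at most $s\ln2\le s$. Hence $J_\mu(\theta)\ge-s+(\varepsilon/2)\|\theta\|_1$, which gives the bound. The equality $J_\mu(0)=0$ is immediate.

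Item 3 holds because the marginals are affine in $\mu$, and so is $J_\mu$ once $\pi_\mu$ is fixed.

For item 4, Jensen's inequality under $\pi_\mu$ gives $F_\mu(\theta)\ge\sum_q\theta_q(\pi_\mu(q)-\mu(q))$. For $\theta\ne0$ this exceeds $-(\varepsilon/2)\|\theta\|_1$, so $J_\mu(\theta)>0$. □

**Proof of Theorem 3.** By Lemma 3(2), a minimiser $\theta$ exists and $\|\theta\|_1\le2s/\varepsilon$. Every nonzero entry has absolute value at least $4\varepsilon$, so there are at most $s/(2\varepsilon^2)$ of them.

Let $g=\nu_\theta(q)-\mu(q)$, and move $\theta_q$ by $4\varepsilon$ against the sign of $g$. The second derivative of $F_\mu$ in this coordinate is the variance of a bit, so it is at most $1/4$. Thus $F_\mu$ changes by at most $-4\varepsilon|g|+2\varepsilon^2$, while the penalty grows by at most $2\varepsilon^2$. The total change cannot be negative, so $|g|\le\varepsilon$.

The output depends only on $\mu$, which gives anonymity and homogeneity. Suppose that $\mu$ and $\mu'$ have the same output $(\pi,\theta)$. By Lemma 3(3), a proper mixture of them has PR net $\pi$, and its minimisers are exactly the common minimisers of $J_\mu$ and $J_{\mu'}$. The lexicographically first of these is $\theta$. This proves consistency. □

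**Proof of Lemma 4.** The predicate $\langle\xi,y\rangle=0$ has a circuit of at most $8d$ binary AND and OR gates, whose $4d$ inputs are the bits of $\xi$ and $y$ and their negations. Indeed, two gates compute $\xi_iy_i$ and its negation, and six more update the running parity and its negation.

Create one feature for every input and every gate. Add $k-1$ address features, a clock $T$ and an output $O$. This makes at most $12d+k+1\le n$ features, and the rest are isolated. Define $C_x$ as follows.

- The clock, the address features, the inputs for literals of $y$ and the isolated features have no parents. Their worse value is $0$.
- The input for a literal $\lambda$ of $\xi$ is a *data feature*. Its parents are $T$ and the address features. At address $u$, its worse value is $T\wedge\lambda(x(u))$.
- The worse value of a gate is the AND or OR of its two parents, as in the circuit.
- The parent of $O$ is the output gate, and the worse value of $O$ is the value of this parent.

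We now define $q(u,y)=(o,o')$. In $o$, the address is $u$, the literals of $y$ have their true values, and all data features and isolated features are $0$. Each gate has the value computed from these inputs. Finally, $T=1$ and $O=0$. The outcome $o'$ is the same, except that $T=0$ and $O=1$. Neither outcome depends on $x$.

Suppose that $\langle x(u),y\rangle=0$. Set the data features to their worse values, and then do the same for the gates in topological order. The output gate is now $1$, so we may flip $O$. Next flip $T$, return the data features to $0$, and update the gates again in topological order. This worsening sequence ends at $o'$.

Conversely, take a worsening sequence from $o$ to $o'$. A parentless feature flips at most once, so the address and the literals of $y$ never change. Each data feature and each gate is always at most its value in the correct evaluation of the circuit on $(x(u),y)$. This holds at the start and is preserved by every flip, because the gates are monotone. Since $O$ becomes $1$, the correct output is $1$. □

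**Proof of Lemma 5.** We use the BCH construction of four-wise independent signs (Alon, Babai, & Itai, 1986) and the fourth moment method (Berger, 1997).

Put $\ell=\lfloor d/3\rfloor$, $r=\lfloor1/(100\gamma^2)\rfloor\ge1$ and $m=\ell r$. Choose disjoint subsets $Z_1,\dots,Z_r$ of the field $\mathbb F_{2^\ell}$, each of size $\kappa=\lfloor2^\ell/r\rfloor$. The lower bound on $\gamma$ ensures that $\kappa\ge2^{\ell/2}$.

A list is specified by choosing $z_{b,i}\in Z_i$ for each $1\le b\le\ell$ and $1\le i\le r$. It consists of the $m$ words $(e_b,z_{b,i},z_{b,i}^3)$, padded with zeros. Here $e_b$ is the $b$-th unit vector of $\mathbb F_2^\ell$, and field elements are written in a fixed basis.

There are $\kappa^m$ lists, and at most $2^m\kappa^{m/2}$ of them differ from a given one in fewer than $m/2$ positions. Greedy selection therefore gives at least $(\kappa/4)^{m/2}=2^{\Omega(d^2/\gamma^2)}$ lists, any two of which differ in at least $m/2$ positions.

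Take two of these lists, $z$ and $z'$. Let $\Delta_b\le r$ be the number of indices $i$ with $z_{b,i}\ne z'_{b,i}$. For uniformly random $y'\in\mathbb F_2^{2\ell}$, define
$$\chi(\zeta)=(-1)^{\langle(\zeta,\zeta^3),y'\rangle},\qquad S_b=\sum_i\big(\chi(z_{b,i})-\chi(z'_{b,i})\big).$$
After cancellation, $S_b$ is a signed sum over $2\Delta_b$ distinct field elements. Hence $\mathbb ES_b^2=2\Delta_b$.

If four vectors $(\zeta_j,\zeta_j^3)$ sum to zero, then the $\zeta_j$ form two equal pairs. This is clear if $\alpha=\zeta_1+\zeta_2=\zeta_3+\zeta_4$ is zero. Otherwise, the identity $\zeta_1^3+\zeta_2^3=\alpha(\alpha^2+\zeta_1\zeta_2)$ gives $\zeta_1\zeta_2=\zeta_3\zeta_4$. Then $\{\zeta_1,\zeta_2\}$ and $\{\zeta_3,\zeta_4\}$ are the roots of the same quadratic. It follows that $\mathbb ES_b^4\le3(2\Delta_b)^2$.

Hölder's inequality $\mathbb ES_b^2\le(\mathbb E|S_b|)^{2/3}(\mathbb ES_b^4)^{1/3}$ now gives
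$$\mathbb E|S_b|\ge\sqrt{2\Delta_b/3}\ge\Delta_b\sqrt{2/(3r)}.$$
Since $\sum_b\Delta_b\ge m/2$, some $y'$ satisfies $\sum_b|S_b|\ge m/\sqrt{6r}$.

Choose $y^0\in\mathbb F_2^\ell$ with $(-1)^{y^0_b}S_b=|S_b|$ for all $b$, and let $y=(y^0,y')$, padded with zeros. The two fractions of words orthogonal to $y$ differ by
$$\frac1{2m}\sum_b|S_b|\ge\frac1{2\sqrt{6r}}\ge\frac{5\gamma}{\sqrt6}>2\gamma.\qquad\square$$

**Proof of Theorem 4.** Use the graph of Lemma 4. It has $2d$ features with $k$ parents, so $s=\Theta(n2^k)$. Apply Lemma 5 with $\gamma=2\varepsilon$, which is allowed if $c$ is small enough.

Choose one list for each of the $2^{k-1}$ addresses. Form the profile whose $i$-th agent stores, at each address, the $i$-th word of the list chosen there. This produces
$$2^{\Omega(2^kd^2/\varepsilon^2)}=2^{\Omega(ns/\varepsilon^2)}$$
profiles of equal size. Any two of them differ by more than $4\varepsilon$ on some query, so they need different summaries. This proves item 1.

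Suppose that each of these profiles has a corrected PCP-net with error at most $\varepsilon$ and at most $K\le N$ corrections. Any two of these nets differ by more than $2\varepsilon$ on some query. So they give different sign patterns to the numbers $\nu_\theta(q)-j\varepsilon$, where $q$ is a query and $0\le j\le1/\varepsilon$ is an integer.

There are at most $4^{nK}$ ways to choose $K$ queries that contain the corrections. Fix one such choice. After multiplication by the positive normalising constant of $\nu_\theta$, each number $\nu_\theta(q)-j\varepsilon$ is a polynomial of degree at most $s+K$ in the $s$ row probabilities and the $K$ values $e^{\theta_q}$. Both this degree and the number of polynomials are $2^{O(n)}$.

By Fact 2, the total number of sign patterns is $2^{O(n(s+K))}$. Hence $s+K=\Omega(s/\varepsilon^2)$, with an absolute constant. For small enough $c$, this gives $K=\Omega(s/\varepsilon^2)$. □

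**Proof of Lemma 6.** Set
$$\sigma=\frac{\varepsilon}{2\ln(4N)},\qquad\eta=\frac\sigma4,\qquad r=\left\lceil\frac{2\ln(4N)}{\eta^2}\right\rceil,\qquad K=2sr+2.$$
Then $K=O(n^3s/\varepsilon^2)$.

Let $\mathcal Y$ be the set of vectors $(|\mu_P(q)-\mu_{P'}(q)|)_q$, where $P$ and $P'$ are profiles of size $r$. It has at most $2^{2sr}$ elements. By (1) with $\gamma=\eta/2$, every vector $(|\mu(q)-\nu(q)|)_q$ is coordinatewise within $\eta$ of some $y\in\mathcal Y$.

Draw $w_q=\varepsilon-\sigma E_q$, where the $E_q$ are independent exponential variables of mean one. These weights are almost surely linearly independent over $\mathbb Q$. The probability that some weight is below $\varepsilon/2$ is at most $Ne^{-\ln(4N)}=1/4$. Their common distribution function is $H(x)=\min\{1,e^{(x-\varepsilon)/\sigma}\}$, which satisfies
$$H(x+\eta)\le e^{1/2}H(x-\eta)\le2H(x-\eta)\qquad\text{for all }x.$$

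For $y\in\mathcal Y$, define
$$W_q(y)=\begin{cases}0&\text{if }w_q<y_q-\eta,\\2&\text{if }|w_q-y_q|\le\eta,\\1&\text{if }w_q>y_q+\eta.\end{cases}$$
Then $\mathbb EW_q(y)=1+H(y_q+\eta)-2H(y_q-\eta)\le1$. By independence and Markov's inequality, $\prod_qW_q(y)\ge2^K$ has probability at most $2^{-K}$. The probability that this occurs for some $y\in\mathcal Y$ is at most $1/4$.

We can therefore fix weights in $[\varepsilon/2,\varepsilon]$, linearly independent over $\mathbb Q$, such that $\prod_qW_q(y)<2^K$ for every $y\in\mathcal Y$.

Let $\mu$ and $\nu$ be as in the statement, and choose $y\in\mathcal Y$ within $\eta$ of their vector of differences. For every $q$ we have $w_q\ge|\mu(q)-\nu(q)|\ge y_q-\eta$, so $W_q(y)\ge1$. If $w_q=|\mu(q)-\nu(q)|$, then $W_q(y)=2$. Thus equality holds fewer than $K$ times. □

**Proof of Theorem 5.** By Lemma 3, $J_\mu$ is convex and has a minimiser. All minimisers lie in the compact set $\{\|\theta\|_1\le2s/\varepsilon\}$, which does not depend on $\mu$.

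*Accuracy and size.* Let $\theta$ be a minimiser, and put $g_q=\nu_\theta(q)-\mu(q)$. Optimality in the coordinate $\theta_q$ gives $|g_q|\le w_q\le\varepsilon$, with $|g_q|=w_q$ whenever $\theta_q\ne0$. So the net is $\varepsilon$-accurate, and its corrections lie in the set $E=\{q:|g_q|=w_q\}$. By Lemma 6, $|E|<K$.

*Uniqueness.* Suppose that $\theta'\ne\theta$ is also a minimiser, and let $z=\theta'-\theta$. The function $J_\mu$ is constant on the segment between them. Both $F_\mu$ and the penalty are convex, so both are affine on this segment. By Lemma 3(1), $z\cdot a(C)$ is constant on the support of $\nu_\theta$, which is the support of $\pi_\mu$. Hence $\nu_{\theta'}=\nu_\theta$. The two minimisers therefore have the same set $E$, and $z$ is supported on $E$.

Consider all vectors $z^*$ supported on $E$ for which $z^*\cdot a(C)$ is constant on the support of $\pi_\mu$. They are the solutions of a homogeneous linear system with integer coefficients. Since $z$ is a nonzero solution, there is a nonzero rational solution $z^*$. Both $\mu$ and $\nu_\theta$ are supported within the support of $\pi_\mu$, so
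$$0=\sum_{q\in E}z^*_q\,g_q=\sum_{q\in E}\pm z^*_q\,w_q.$$
This contradicts the linear independence of the weights over $\mathbb Q$.

*Continuity.* The net $\pi_\mu$ is continuous in $\mu$, and $J_\mu(\theta)$ is jointly continuous in $\mu$ and $\theta$. If $\mu_j\to\mu$, then every limit point of the bounded sequence $\theta_{\mu_j}$ minimises $J_\mu$, and so equals $\theta_\mu$. Hence $\theta_{\mu_j}\to\theta_\mu$.

*The remaining properties.* The output depends only on $\mu$, so the method is anonymous and homogeneous. If two distributions have the same output $(\pi,\theta)$, then by Lemma 3(3) every mixture of them has PR net $\pi$ and has $\theta$ as a minimiser. By uniqueness its output is $(\pi,\theta)$, so the method is consistent. □
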